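# Optimal Generalization Bounds for Sinkhorn Divergence Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error incurred when a dataset is replaced by a coreset that is close to it in Sinkhorn divergence $D_\varepsilon$. For $L$-Lipschitz losses, Hajal, Besançon and Malick bound this error by $L\sqrt{D_\varepsilon+V}$, where $V$ is a sum of variances that persists even for a perfect coreset. We determine exactly which losses have error of order $\sqrt{D_\varepsilon}$, and with which constant. For ground costs with a positive definite universal Gibbs kernel, we prove the dimension-free bound $[f]_\varepsilon\sqrt{D_\varepsilon}+\frac{7}{4\varepsilon}\operatorname{osc}(f)D_\varepsilon$, whose leading constant $[f]_\varepsilon$ is optimal for every individual loss $f$. For the quadratic cost, this constant is an explicit series in the derivatives of $f$. For the same cost and merely Lipschitz losses, we find the best bound up to a universal factor, jointly in the divergence, the variance, the regularization, and the number of directions on which the loss depends.

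## 1 Introduction

When labels are expensive, a model is trained on a small subset of the data, called a coreset. The subset is chosen before any label is seen, usually by minimizing a discrepancy between its empirical measure and that of the dataset. Such a criterion is justified to the extent that a small discrepancy forces the two empirical risks to agree.

For the Wasserstein distance, Kantorovich–Rubinstein duality settles this question: the controlled losses are the Lipschitz ones, and the best constant is the Lipschitz constant. Hajal et al. (2026) select coresets with the Sinkhorn divergence $D_\varepsilon$ of Genevay et al. (2018), which is cheaper to optimize. Their main generalization theorem treats the quadratic cost and $L$-Lipschitz losses. It bounds the coreset loss by $L\sqrt{D_\varepsilon+V}$, where $V$ is the variance of the coreset plus that of the dataset. It bounds the sampling error by a quantity that tends to $L\sqrt{2\operatorname{Var}[\mu]}$, where $\mu$ is the data distribution. Both bounds are dimension-free, but neither tends to zero.

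Other known comparisons answer parts of the question. Feng (2026, Theorem 6.4) proves, in our normalization, that
$$D_\varepsilon\ge(1-1/t)W_2^2-\tfrac12\varepsilon d\log(2t)\qquad(t>1),$$
which leaves an error of order $\sqrt{\varepsilon d}$ in dimension $d$. Séjourné et al. (2019, Proposition 16), building on Feydy et al. (2019), bound $D_\varepsilon$ from below by a squared kernel norm. That norm compares nonlinear reweightings of the two measures, so it does not directly compare risks. Lavenant et al. (2024) compute the Hessian of $D_\varepsilon$ on the diagonal, and Kokot and Luedtke (2025) use a second-order expansion to construct coresets asymptotically. To our knowledge, neither the class of losses controlled by $\sqrt{D_\varepsilon}$ nor the optimal bound for Lipschitz losses has been identified.

**Contributions.** We answer both questions.

- **A bound with the optimal constant for every loss.** We introduce a seminorm $[f]_\varepsilon$ and prove a non-asymptotic, dimension-free bound with leading term $[f]_\varepsilon\sqrt{D_\varepsilon}$ and no variance term. No loss admits a smaller leading constant, and if $[f]_\varepsilon=\infty$ no bound of order $\sqrt{D_\varepsilon}$ holds (Theorem 1).
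- **Explicit loss classes.** We compute the seminorm for the quadratic cost. We also identify where it is finite for the Euclidean cost, which Hajal et al. use in their experiments but do not cover in their theorem (Proposition 2).
- **The optimal bound for Lipschitz losses.** Under the original Lipschitz hypothesis, we obtain a bound that vanishes with $D_\varepsilon$, together with a lower bound that matches it up to a universal factor (Theorem 2).

## 2 Generalization from the Sinkhorn divergence

Section 2.1 collects the facts we use, and Section 2.2 defines the seminorm. Section 2.3 computes it on a small example that explains the form of the main result, which is stated in Section 2.4.

### 2.1 Preliminaries on entropic optimal transport

For probability measures $\alpha,\beta$ on a space $\Omega$, a cost $c$ and $\varepsilon>0$, let
$$S_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi,\alpha\otimes\beta),$$
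$$D_\varepsilon(\alpha,\beta)=S_\varepsilon(\alpha,\beta)-\tfrac12S_\varepsilon(\alpha,\alpha)-\tfrac12S_\varepsilon(\beta,\beta),$$
where $\Pi(\alpha,\beta)$ is the set of couplings.

**Assumption 1.** The space $\Omega$ is compact and metric, with at least two points. The cost $c\ge0$ is continuous, symmetric and zero on the diagonal. The kernel $k=e^{-c/\varepsilon}$ is positive definite and universal.

This is the usual setting in which $D_\varepsilon$ is a divergence. It includes the costs $\|x-y\|^2$ and $\|x-y\|$ on compact subsets of $\mathbb R^d$ (Feydy et al., 2019).

Let $\mathcal H\subset C(\Omega)$ be the reproducing kernel Hilbert space of $k$. We write $k_x=k(x,\cdot)$, and $\Phi m=\int k_x\,dm(x)\in\mathcal H$ for a finite signed measure $m$. Unmarked norms and inner products of functions are those of $\mathcal H$.

We use three known facts; see Lavenant et al. (2024, Section 2, Theorem 3.3 and Remark 3.4).

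*Weak duality.* For positive continuous functions $u,v$,
$$\frac{S_\varepsilon(\alpha,\beta)}\varepsilon\ge\int\log u\,d\alpha+\int\log v\,d\beta-\log\langle\Phi(u\alpha),\Phi(v\beta)\rangle.\tag{1}$$

*Self-transport.* There is a unique positive continuous $u_\alpha$ with $u_\alpha\,\Phi(u_\alpha\alpha)=1$, and
$$S_\varepsilon(\alpha,\alpha)=2\varepsilon\int\log u_\alpha\,d\alpha.\tag{2}$$
We call $a=u_\alpha\alpha$ the *scaled measure* of $\alpha$. It satisfies $\|\Phi a\|=1$.

*Hessian.* Let $\alpha$ have finite support, and define the Markov operator $K\phi=u_\alpha\Phi(\phi a)$ on $L^2(\alpha)$. If $\int w\,d\alpha=0$, then
$$D_\varepsilon\big((1+tw)\alpha,\alpha\big)=\frac{\varepsilon t^2}2\big\langle w,(I-K^2)^{-1}Kw\big\rangle_{L^2(\alpha)}+o(t^2),\tag{3}$$
where the inverse is taken modulo constants.

### 2.2 Coreset framework and a seminorm on losses

Let $y_1,\dots,y_n$ be i.i.d. with law $\mu$ and empirical measure $\hat\mu_n$. For $S\subset\{1,\dots,n\}$, let $\hat\mu_S$ be the empirical measure of the selected points. Let $S^*$ minimize $D_\varepsilon(\hat\mu_S,\hat\mu_n)$ among subsets of size $B$. For a loss $f_\theta$, the risks $R(\theta)$, $\hat R_n(\theta)$ and $\hat R_S(\theta)$ are its integrals against $\mu$, $\hat\mu_n$ and $\hat\mu_S$. As in Hajal et al. (2026), we bound the *coreset loss* $\hat R_n-\hat R_S$ and the *sampling error* $R-\hat R_n$ separately.

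Suppose that the pointwise product $f\,\Phi a$ lies in $\mathcal H$ for every finite measure $a\ge0$. Taking $a=\delta_x$ shows that $f$ is continuous. We define
$$Q_f(a)=\|f\,\Phi a\|^2-\|\Phi(fa)\|^2,\qquad [f]_\varepsilon^2=\frac2\varepsilon\sup_{a\ge0,\ a\ne0}\frac{Q_f(a)}{\|\Phi a\|^2}.\tag{4}$$
For all other $f$ we set $[f]_\varepsilon=\infty$. Identity (9) below shows that $Q_f(a)$ is a nonnegative quadratic form in $f$, so (4) defines a seminorm. We also write $\operatorname{osc}f=\sup f-\inf f$.

### 2.3 A two-point instance

One might hope to bound the coreset loss by $[f]_\varepsilon\sqrt{D_\varepsilon}$ alone. The smallest possible instance shows that a correction is needed.

**Proposition 1 (Two points).** *Let $\Omega=\{x,y\}$, $c(x,y)=\varepsilon t>0$, $f(x)=0$ and $f(y)=1$. Then $[f]_\varepsilon^2=1/(\varepsilon\sinh t)$.*

*Proof.* Put $\chi=e^{-t}$ and $a=p\delta_x+q\delta_y$. A function with values $(0,s)$ has squared norm $s^2/(1-\chi^2)$, so $Q_f(a)=(\chi p+q)^2/(1-\chi^2)-q^2$. Hence
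$$\frac{Q_f(a)}{\|\Phi a\|^2}=\frac{\chi}{1-\chi^2}\cdot\frac{\chi(p^2+q^2)+2pq}{p^2+q^2+2\chi pq}.$$
The last denominator exceeds its numerator by $(1-\chi)(p-q)^2$, so the maximum is attained at $p=q$. ∎

The risks under $\delta_y$ and $\delta_x$ differ by $1$, whereas $[f]_\varepsilon\sqrt{D_\varepsilon(\delta_y,\delta_x)}=\sqrt{t/\sinh t}$ tends to zero as $t\to\infty$. Taking $t=4$ shows that a correction of the form $C\operatorname{osc}(f)D_\varepsilon/\varepsilon$ requires $C>0.15$. The next theorem shows that $C=7/4$ always suffices.

### 2.4 Generalization bound with the optimal constant

**Theorem 1 (Optimal generalization bound).** *Let Assumption 1 hold, and let $f:\Omega\to\mathbb R$ be bounded and measurable.*

*(i) Coreset loss. If $[f]_\varepsilon<\infty$, then for all probability measures $\alpha,\beta$, and in particular for $\hat\mu_S$ and $\hat\mu_n$,*
$$\Big|\int f\,d(\alpha-\beta)\Big|\le[f]_\varepsilon\sqrt{D_\varepsilon(\alpha,\beta)}+\frac{7\operatorname{osc}f}{4\varepsilon}\,D_\varepsilon(\alpha,\beta).\tag{5}$$

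*(ii) Optimality for each loss. Whether or not $[f]_\varepsilon$ is finite,*
$$\lim_{t\downarrow0}\ \sup_{0<D_\varepsilon(\alpha,\beta)\le t}\frac{|\int f\,d(\alpha-\beta)|}{\sqrt{D_\varepsilon(\alpha,\beta)}}=[f]_\varepsilon.$$
*The same holds when the supremum is restricted to finitely supported measures.*

*(iii) Sampling error. If $[f_\theta]_\varepsilon\le\Lambda$ for all $\theta$, and $c_0=\min_x\max_yc(x,y)$, then*
$$\mathbb E\sup_\theta|R(\theta)-\hat R_n(\theta)|\le\Lambda\sqrt{\frac{\varepsilon\,(e^{2c_0/\varepsilon}-1)}{2n}}.$$

The proof is in Appendix A. The numerical constants in (5) involve neither the dimension nor the diameter of $\Omega$. Since (5) holds for every subset, it also certifies the output of a heuristic such as the FW-Swap algorithm of Hajal et al. (2026), in terms of the objective value that the heuristic reaches.

For the two standard costs, the class of losses can be described explicitly.

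**Proposition 2 (Quadratic and Euclidean costs).**

*(i) Let $c(x,y)=\|x-y\|^2$, and let $\Omega\subset\mathbb R^d$ be compact with nonempty interior. If $f$ does not extend to an entire function on $\mathbb C^d$, then $[f]_\varepsilon=\infty$. Otherwise,*
$$[f]_\varepsilon^2=\sup_{x\in\Omega}\ \sum_{j\ge1}\frac{(\varepsilon/2)^{j-1}}{j!}\,\|\nabla^jf(x)\|_F^2,\tag{6}$$
*where $\|\cdot\|_F$ is the Frobenius norm of a tensor.*

*(ii) Let $c(x,y)=\|x-y\|$, and let $\Omega\subset\mathbb R^d$ be a closed ball. Then $[f]_\varepsilon<\infty$ if and only if $f$ belongs to the Sobolev space $H^{(d+1)/2}(\Omega)$.*

The first term of (6) is $\|\nabla f(x)\|^2$, as in Kantorovich–Rubinstein duality. The remaining terms are the exact price of regularization. On a ball, (6) gives the following.

| Loss $f(x)$ | $[f]_\varepsilon^2$ |
|---|---|
| $w\cdot x+b$ | $\lVert w\rVert^2$ |
| $\lVert Wx-b\rVert^2$ | $\mathrm{Lip}(f)^2+\varepsilon\lVert W^\top W\rVert_F^2$ |
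| $\cos(w\cdot x+b)$ | at most $\frac2\varepsilon(e^{\varepsilon\lVert w\rVert^2/2}-1)$ |
| $\log(1+e^{-w\cdot x})$, $w\neq0$ | $\infty$ |

In the setting of Hajal et al., the total error now tends to zero at a dimension-free rate.

**Corollary 1.** *Let $c$ be the quadratic cost on the ball of radius $1/2$ centered at the origin, and let $[f_\theta]_\varepsilon\le\Lambda$ for all $\theta$. With $\kappa=\kappa(\varepsilon)$ the constant of Hajal et al. (2026, Theorem 1),*
$$\mathbb E\sup_\theta|R(\theta)-\hat R_{S^*}(\theta)|\le\Lambda\left(\sqrt{\frac\kappa B}+\frac{7\kappa}{4\varepsilon B}+\sqrt{\frac{\varepsilon(e^{1/(2\varepsilon)}-1)}{2n}}\right).$$

## 3 The optimal bound for Lipschitz losses

In this section the cost is quadratic. By Theorem 1(ii) and Proposition 2, Lipschitz losses such as the logistic loss admit no bound of order $\sqrt{D_\varepsilon}$. We now determine what holds for the Lipschitz class.

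For $1\le r\le d$, let $\mathcal L_r$ be the set of functions $f(x)=\ell(Px)$, where $\ell:\mathbb R^r\to\mathbb R$ is $1$-Lipschitz and $P\in\mathbb R^{r\times d}$ has orthonormal rows. Up to the factor $L$, the case $r=d$ is the hypothesis of Hajal et al. Smaller values of $r$ describe losses that see the data through a linear layer of width $r$. With $\log_+=\max(\log,0)$, define
$$\psi_r(t)=r\sqrt{\frac{\varepsilon}{r+\log_+(\varepsilon/t)}},\qquad\psi_r(0)=0.$$

**Theorem 2 (Optimal bound for Lipschitz losses).**

*(i) Let $\alpha,\beta$ be compactly supported probability measures on $\mathbb R^d$. Put $D=D_\varepsilon(\alpha,\beta)$ and $V=\operatorname{Var}[\alpha]+\operatorname{Var}[\beta]$. For every $f\in\mathcal L_r$,*
$$\Big|\int f\,d(\alpha-\beta)\Big|\le\min\Big\{\sqrt{D+V},\ \sqrt D+8\,\psi_r(D)\Big\}.\tag{7}$$

*(ii) For all $1\le r\le d$ and $\varepsilon,\bar D,\bar V>0$, there are $f\in\mathcal L_r$ and finitely supported $\alpha,\beta$ with $D\le\bar D$, $V\le\bar V$ and*
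$$\int f\,d(\alpha-\beta)\ge\max\Big\{\sqrt{\bar D},\ \tfrac1{30}\min\big\{\sqrt{\bar V},\psi_r(\bar D)\big\}\Big\}.$$

The proof is in Appendix C. Up to universal constants, the worst-case coreset loss is therefore
$$\sqrt{\bar D}+\min\big\{\sqrt{\bar V},\,\psi_r(\bar D)\big\}.$$

The first entry of (7) is the bound of Hajal et al. The second vanishes with $D$ and does not involve $d$. Since $\psi_r\le\sqrt{\varepsilon r}$, it also improves the order $\sqrt D+\sqrt{\varepsilon d}$ that the inequality of Feng (2026) gives for Lipschitz losses. Letting $r=d\to\infty$ in (ii) shows that the variance term cannot be removed for all Lipschitz losses in all dimensions at once.

**Remark 1 (Sampling error).** The variance term also disappears from the sampling error. If $\|y\|\le1/2$ for $\mu$-almost every $y$, then
$$\mathbb E\sup_{f\in\mathcal L_r}\Big|\int f\,d(\mu-\hat\mu_n)\Big|\le Cn^{-1/(r+2)}$$
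with $C$ universal. This is a standard empirical process estimate, recalled in Appendix C.3, and we claim no novelty for it.

**Remark 2 (Lower bounds for actual coresets).** Repeated data points being allowed, any finitely supported pair with rational weights and $\operatorname{supp}\alpha\subset\operatorname{supp}\beta$ has the form $(\hat\mu_S,\hat\mu_n)$. Such pairs are dense among all pairs on a given finite set, and $D_\varepsilon$ is continuous in the weights. The lower bounds in Theorems 1 and 2 are therefore approached by coreset–dataset pairs.

## 4 Limitations

Our optimality statements concern bounds expressed through the value of the divergence. The extremal coresets need not minimize the selection objective at their budget, so an argument that uses minimality could give more.

The lower bound in Theorem 2 constrains the variances but not the radius of the data. The constants $7/4$, $8$ and $1/30$ are not optimized.

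As in Hajal et al. (2026), the loss is a function of the data point alone. Its dependence on the label is thus part of the regularity being assumed.

## 5 Conclusion

The seminorm $[\cdot]_\varepsilon$ plays for the Sinkhorn divergence the role that the Lipschitz constant plays for the Wasserstein distance. It identifies the losses whose coreset error is of order $\sqrt{D_\varepsilon}$ and gives the best constant for each of them. For the quadratic cost and general Lipschitz losses of $r$ directions, the error still vanishes with the divergence, at the optimal logarithmic rate $\psi_r$.

## Appendix

The remaining proofs are arranged as follows:

- Appendix A proves the **generalization bound** and its converse;
- Appendix B computes the **seminorm for the standard costs** and derives Corollary 1;
- Appendix C proves the upper and lower bounds for **Lipschitz losses**.

## A Generalization bound

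Let $a,b$ be the scaled measures of $\alpha,\beta$. For a continuous $f$, we write
$$\Delta=\int f\,d(\alpha-\beta),\qquad\rho=\frac{D_\varepsilon(\alpha,\beta)}\varepsilon,\qquad\omega(x,y)=f(x)-f(y).$$
For signed measures $m,m'$, we write
$$I_{m,m'}[F]=\iint F(x,y)\,k(x,y)\,dm(x)\,dm'(y).$$

The first lemma reduces the problem to an exponential moment, as in the dual approach to transport inequalities of Bobkov and Götze (1999). Conjugating a kernel by $e^{sf}$ is familiar from Davies (1987), and the case $s=0$ is the argument of Séjourné et al. (2019).

**Lemma 1.** *For every continuous $f$ and every $s\in\mathbb R$,*
$$s\Delta\le\rho+\log I_{a,b}[e^{s\omega}].$$
*Moreover, $\|\Phi(a-b)\|^2\le2\rho$.*

*Proof.* Apply (1) with $u=u_\alpha e^{sf}$ and $v=u_\beta e^{-sf}$, and subtract the self-transport terms using (2). For $s=0$ this gives $\langle\Phi a,\Phi b\rangle\ge e^{-\rho}\ge1-\rho$. The second claim follows because $\Phi a$ and $\Phi b$ are unit vectors. ∎

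The next lemma is the main step. The first-order term of $I_{a,b}[e^{s\omega}]$ comes with a gain $-\bar q$, which cancels the second-order term up to an error of size $\sqrt\rho$. This cancellation produces the exact constant.

**Lemma 2.** *Suppose that $N^2:=\frac\varepsilon2[f]_\varepsilon^2$ is finite, and let $M=\operatorname{osc}f$. For a signed measure $m$, put $Tm=f\,\Phi m-\Phi(fm)\in\mathcal H$. Then*
$$\langle\Phi m,Tm'\rangle=I_{m,m'}[\omega],\tag{8}$$
$$\|Tm\|^2+I_{m,m}[\omega^2]=Q_f(m)\le N^2\|\Phi m\|^2\qquad\text{for }m\ge0.\tag{9}$$
*The number $\bar q=\frac12(I_{a,a}[\omega^2]+I_{b,b}[\omega^2])$ lies in $[0,N^2]$, and*
$$I_{a,b}[1+s\omega]\le1+\tfrac12s^2(N^2-\bar q)\qquad\text{for all }s\in\mathbb R,\tag{10}$$
$$I_{a,b}[\omega^2]\le\bar q+2NM\sqrt\rho.\tag{11}$$

*Proof.* By the reproducing property,
$$\langle\Phi m,f\,\Phi m'\rangle=I_{m,m'}[f(x)],\qquad\langle\Phi m,\Phi(fm')\rangle=I_{m,m'}[f(y)].$$
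This gives (8). In the same way,
$$\|Tm\|^2=\|f\,\Phi m\|^2-2I_{m,m}[f(x)^2]+I_{m,m}[f(x)f(y)].$$
By symmetry, $I_{m,m}[\omega^2]=2I_{m,m}[f(x)^2]-2I_{m,m}[f(x)f(y)]$. Adding the two identities and using $I_{m,m}[f(x)f(y)]=\|\Phi(fm)\|^2$ gives (9). Applying (9) to $a$ and $b$ gives $0\le\bar q\le N^2$.

From now on, let $m=a-b$. Since $\omega$ is antisymmetric, (8) yields
$$I_{a,b}[\omega]=\langle\Phi m,Ta\rangle=\langle\Phi m,Tb\rangle.$$
Also $I_{a,b}[1]=1-\frac12\|\Phi m\|^2$. Therefore
$$I_{a,b}[1+s\omega]=1-\tfrac12\|\Phi m\|^2+s\langle\Phi m,Ta\rangle\le1+\tfrac12s^2\|Ta\|^2.$$
The same bound holds with $Tb$. Averaging the two and using (9) proves (10).

For (11), subtract a constant from $f$ to obtain $g$ with $|g|\le M/2$. Write $\omega^2=\omega\,g(x)-\omega\,g(y)$, and exchange $x$ and $y$ in the first term. This gives $I_{m,m}[\omega^2]=-2I_{m,gm}[\omega]$, so
$$I_{a,b}[\omega^2]-\bar q=-\tfrac12I_{m,m}[\omega^2]=\langle\Phi m,T(gm)\rangle.$$
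Now apply (9) to the positive measures $g_+a$ and $g_-a$:
$$\|T(ga)\|\le N\big(\|\Phi(g_+a)\|+\|\Phi(g_-a)\|\big)\le\sqrt2\,N\,\|\Phi(|g|a)\|\le\frac{NM}{\sqrt2}.$$
The last two steps use that $k\ge0$ pointwise. The same bound holds for $b$, so $\|T(gm)\|\le\sqrt2NM$. Lemma 1 gives $\|\Phi m\|\le\sqrt{2\rho}$, and (11) follows. ∎

**Proof of Theorem 1(i).** We may assume $M>0$. For $|z|<3$,
$$e^z\le1+z+\frac{z^2}{2(1-|z|/3)}.$$
Let $0<s<3/M$. Since $|\omega|\le M$ and $N^2-\bar q\ge0$, inequalities (10) and (11) give
$$I_{a,b}[e^{s\omega}]\le1+\frac{s^2\big(N^2-\bar q+I_{a,b}[\omega^2]\big)}{2(1-sM/3)}\le1+\frac{s^2(N+M\sqrt\rho)^2}{2(1-sM/3)}.$$
Write $1/s=M/3+t$ with $t>0$. By Lemma 1 and $\log(1+z)\le z$,
$$\Delta\le\frac{M\rho}3+t\rho+\frac{(N+M\sqrt\rho)^2}{2t}.$$
Taking the infimum over $t$ yields
$$\Delta\le N\sqrt{2\rho}+\big(\sqrt2+\tfrac13\big)M\rho.$$
Here $N\sqrt{2\rho}=[f]_\varepsilon\sqrt{D_\varepsilon}$ and $\sqrt2+\frac13<\frac74$. Replacing $f$ by $-f$ completes the proof. ∎

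**Proof of Theorem 1(ii).** By (i), the limit is at most $[f]_\varepsilon$. For the converse, suppose that $|\Delta|\le L\sqrt{D_\varepsilon}$ for all finitely supported pairs whose divergence is below some positive threshold. We must show that $[f]_\varepsilon\le L$.

Fix a finite set $X\subset\Omega$. Its Gram matrix $G_X$ is invertible by universality. Let $a$ have strictly positive weights on $X$, with $\|\Phi a\|=1$, and let $A=G_Xa$ be the vector of values of $\Phi a$ on $X$. The entrywise product $\alpha=Aa$ is a probability measure, and $u_\alpha=1/\Phi a$. The operator in (3) is therefore
$$K=\operatorname{diag}(A)^{-1}G_X\operatorname{diag}(a).$$
It is invertible, self-adjoint on $L^2(\alpha)$, and fixes the constants.

Take $w=(K^{-1}-K)f$. Then $\int w\,d\alpha=0$, and $(I-K^2)^{-1}Kw=f$ modulo constants. Put
$$E=\langle w,f\rangle_{L^2(\alpha)}=(fA)^\top G_X^{-1}(fA)-\|\Phi(fa)\|^2.$$
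The pair $((1+tw)\alpha,\alpha)$ has $\Delta=tE$. By (3), its divergence is $\frac\varepsilon2t^2E+o(t^2)$. Letting $t\to0$ gives $E^2\le\frac\varepsilon2L^2E$, so $E\le\frac\varepsilon2L^2$. By homogeneity,
$$(f\,\Phi a)|_X^\top\;G_X^{-1}\;(f\,\Phi a)|_X\le\|\Phi(fa)\|^2+\tfrac\varepsilon2L^2\|\Phi a\|^2.\tag{12}$$
By continuity in the weights, (12) holds for every $a\ge0$ supported in $X$.

A function $h$ belongs to $\mathcal H$ with $\|h\|^2\le C$ if and only if $h|_X^\top G_X^{-1}h|_X\le C$ for all finite $X$. This quadratic form is the least squared norm of an interpolant, so it is nondecreasing in $X$ (Aronszajn, 1950). Fix a finitely supported $a\ge0$, and let $X$ range over the finite sets containing its support. We obtain $f\,\Phi a\in\mathcal H$, and (12) then holds for every finite $X$. The choice $a=\delta_x$ shows that $f$ is continuous.

Any finite measure $a\ge0$ is a weak limit of finitely supported positive measures. For fixed $X$, both sides of (12) pass to this limit. Hence $f\,\Phi a\in\mathcal H$ and $Q_f(a)\le\frac\varepsilon2L^2\|\Phi a\|^2$, that is, $[f]_\varepsilon\le L$. ∎

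**Proof of Theorem 1(iii).** Let $x_0$ attain the minimum defining $c_0$, and put $\xi(y)=k_y/k(x_0,y)$. For $f=f_\theta$, we have $T\delta_{x_0}=(f-f(x_0))k_{x_0}$, so
$$f(y)-f(x_0)=\langle T\delta_{x_0},\xi(y)\rangle.$$
By (9), $\|T\delta_{x_0}\|\le\Lambda\sqrt{\varepsilon/2}$. Therefore
$$\sup_\theta|R(\theta)-\hat R_n(\theta)|\le\Lambda\sqrt{\varepsilon/2}\;\Big\|\frac1n\sum_{i=1}^n\xi(y_i)-\mathbb E\xi(y_1)\Big\|.$$
The last norm has second moment $(\mathbb E\|\xi\|^2-\|\mathbb E\xi\|^2)/n$. We conclude using $\|\xi\|^2\le e^{2c_0/\varepsilon}$ and $\|\mathbb E\xi\|\ge\langle\mathbb E\xi,k_{x_0}\rangle=1$. ∎

## B The seminorm for the standard costs

For the quadratic cost, the dilation $x\mapsto\sqrt{2/\varepsilon}\,x$ reduces (6) to the case $\varepsilon=2$, where $k(x,y)=e^{-\|x-y\|^2/2}$.

The Gaussian space on $\mathbb R^d$ consists of the functions $hk_0$, with $h$ a real-valued element of the Fock space (Bargmann, 1961; Steinwart et al., 2006). By translation invariance, $fk_x$ belongs to it exactly when $f$ is entire and the following quantity is finite:
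$$\|fk_x\|^2=\sum_{\nu\in\mathbb N^d}\frac{(\partial^\nu f(x))^2}{\nu!}=\pi^{-d}\int_{\mathbb C^d}|f(z)|^2e^{-\|z-x\|^2}\,dz.\tag{13}$$
When $\Omega$ has nonempty interior, restriction to $\Omega$ is injective on this space. It is therefore an isometry onto $\mathcal H$.

The next identity is a form of the isometry of Newman and Shapiro (1966). We include a proof to cover all the functions we need.

**Lemma 3.** *If $f$ is entire and (13) is finite at $x$ and at $y$, then*
$$\langle fk_x,fk_y\rangle=k(x,y)\sum_\nu\frac{\partial^\nu f(x)\,\partial^\nu f(y)}{\nu!}.$$

*Proof.* For $e_p(z)=e^{p\cdot z}$, we have $e_pk_x=e^{p\cdot x+\|p\|^2/2}k_{x+p}$. Hence
$$\langle e_pk_x,e_qk_y\rangle=k(x,y)\,e^{p\cdot y+q\cdot x+p\cdot q}=k(x,y)\sum_\nu\frac{\partial^\nu e_p(y)\,\partial^\nu e_q(x)}{\nu!}.$$
Differentiating in $p$ and $q$ at zero proves the lemma for polynomials.

Let $W_x(z)=e^{-\|z-x\|^2}$ on $\mathbb C^d$. By (13) and Cauchy–Schwarz, both sides of the identity are continuous for the norm of $L^2(W_x+W_y)$. It remains to approximate $f$ by polynomials in that norm.

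Let $f_t(z)=f(tz)$ with $\frac12\le t<1$. We have
$$\|z/t-x\|^2-\|z-x\|^2\ge(t^{-1}-1)\big(2\|z\|^2-2\|x\|\|z\|\big)\ge-\tfrac12\|x\|^2.$$
Thus $W_x(z/t)\le e^{\|x\|^2/2}W_x(z)$, and likewise for $y$. By a change of variables and dominated convergence, the norm of $f_t$ tends to that of $f$ as $t\uparrow1$. Together with pointwise convergence, this gives $f_t\to f$ in $L^2(W_x+W_y)$.

Finally, fix $t$ and choose $\gamma\in(t^2,1)$. Then $f_t\in L^2(e^{-\gamma\|z\|^2})$. The Taylor series of $f_t$ converges in this space, because the weight is radial and the monomials are orthogonal. The weight dominates $W_x+W_y$ up to a constant, which completes the approximation. ∎

**Proof of Proposition 2.** (i) Let $\varepsilon=2$. For entire $f$, set
$$\Gamma(x)=\sum_{\nu\ne0}\frac{(\partial^\nu f(x))^2}{\nu!}=\sum_{j\ge1}\frac{\|\nabla^jf(x)\|_F^2}{j!}.$$
If $[f]_2<\infty$, then $fk_x\in\mathcal H$ for all $x\in\Omega$. So $f$ has an entire extension, which is unique, and (13) gives $\Gamma(x)=Q_f(\delta_x)\le[f]_2^2$.

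Conversely, let $f$ be entire with $\sup_\Omega\Gamma<\infty$. The map $x\mapsto fk_x$ is bounded and weakly continuous from $\Omega$ into the separable space $\mathcal H$. Hence $f\,\Phi a=\int fk_x\,da(x)$ is a Bochner integral in $\mathcal H$. For $a\ge0$, Lemma 3 and Cauchy–Schwarz give
$$Q_f(a)=I_{a,a}\Big[\sum_{\nu\ne0}\frac{\partial^\nu f(x)\,\partial^\nu f(y)}{\nu!}\Big]\le\|\Phi a\|^2\sup_\Omega\Gamma.$$

(ii) The Fourier transform of $e^{-\|x\|/\varepsilon}$ is proportional to $(\varepsilon^{-2}+\|\xi\|^2)^{-(d+1)/2}$. Hence $\mathcal H=H^s(\Omega)$ with $s=(d+1)/2$ and equivalent norms (Wendland, 2004, Chapter 10). Since $s>d/2$, this space is a Banach algebra and is stable under composition with smooth functions (Runst and Sickel, 1996).

If $f\in\mathcal H$, then $\|f\,\Phi a\|\le C\|f\|\|\Phi a\|$, so $[f]_\varepsilon<\infty$. If $[f]_\varepsilon<\infty$, then $fk_x\in\mathcal H$. Also $1/k_x\in\mathcal H$, since $k_x$ is bounded away from zero on $\Omega$. Thus $f\in\mathcal H$. ∎

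**Proof of Corollary 1.** By (6), each $f_\theta$ is $\Lambda$-Lipschitz on the ball, so $\operatorname{osc}f_\theta\le\Lambda$. By Theorem 1, it suffices to show that $D_\varepsilon(\hat\mu_{S^*},\hat\mu_n)\le\kappa/B$.

Lemma 1 of Hajal et al. (2026), which rests on Rigollet and Stromme (2025), states that $\mathbb E D_\varepsilon(\hat\beta_B,\beta)\le\kappa/B$. Here $\beta$ is any law on this ball, and $\hat\beta_B$ is the empirical measure of $B$ i.i.d. samples from it. We apply this with $\beta=\hat\mu_n$ and remove repetitions as in Hoeffding (1963).

Draw $B$ indices with replacement, and complete them uniformly at random to a set $S$ of size $B$. By symmetry, $\mathbb E[\hat\beta_B\mid S]=\hat\mu_S$. The divergence is convex in each argument (Feydy et al., 2019, Theorem 1), so $\mathbb E D_\varepsilon(\hat\mu_S,\hat\mu_n)\le\kappa/B$. The minimum over $S$ is at most this mean. ∎

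## C Lipschitz losses

The dilation $x\mapsto\sqrt{2/\varepsilon}\,x$ multiplies $\sqrt D$, $\sqrt V$, $\psi_r(D)$ and the risk differences over $\mathcal L_r$ by the same factor. In C.1 and C.2 we therefore take $\varepsilon=2$.

### C.1 Upper bound

We keep the notation of Appendix A, with $\Omega$ a ball containing both supports.

**Lemma 4.** *Let $z=P(x-y)$, where $P$ has $r$ orthonormal rows. For $0<\gamma<1$,*
$$I_{a,b}\big[e^{\gamma\|z\|^2/2}\big]\le(1-\gamma)^{-r/2}.$$

*Proof.* For $v\in\mathbb R^d$, completing the square gives
$$I_{a,b}\big[e^{v\cdot(x-y)}\big]=e^{\|v\|^2/2}\iint k(x,y+v)\,da(x)\,db(y)\le e^{\|v\|^2/2}.$$
The inequality is Cauchy–Schwarz in the Gaussian space on $\mathbb R^d$, where translations are isometries. Average over $v=\sqrt\gamma\,P^\top G$ with $G\sim\mathcal N(0,I_r)$. ∎

We use the Jackson kernel
$$J(t)=\frac{96}\pi\,\frac{\sin^4(t/4)}{t^4}.$$
It is an even probability density with variance $12$, and its Fourier transform is supported in $[-1,1]$. Band-limited smoothing is the standard source of logarithmic rates in Wasserstein deconvolution (Nguyen, 2013; Dedecker and Michel, 2013). Multivariate Jackson approximation is used for moment matching by Musco et al. (2024).

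**Proof of Theorem 2(i).** The first entry of (7) is due to Hajal et al. (2026). It follows from $\Delta^2\le W_2^2\le S_\varepsilon(\alpha,\beta)$ and $S_\varepsilon(\alpha,\alpha)\le2\operatorname{Var}[\alpha]$.

For the second entry, we may assume $\rho>0$ and $\Delta\ge0$. Put $\tau=\log_+(1/\rho)$. Since $10<8\sqrt2$, it suffices to show
$$\Delta\le\sqrt{2\rho}+\frac{10\,r}{\sqrt{r+\tau}}.\tag{14}$$

*Case $\tau\le99r$.* For $s\ge0$ and $0<\gamma<1$,
$$s\omega\le s\|z\|\le\frac{s^2}{2\gamma}+\frac{\gamma\|z\|^2}2.$$
Lemmas 1 and 4, together with $-\log(1-\gamma)\le\gamma/(1-\gamma)$, give
$$s\Delta\le\rho+\frac{s^2}{2\gamma}+\frac{r\gamma}{2(1-\gamma)}.$$
The choice $s=\gamma\Delta$ yields $\Delta^2\le2\rho/\gamma+r/(1-\gamma)$. Optimizing over $\gamma$ gives $\Delta\le\sqrt{2\rho}+\sqrt r$, which implies (14).

*Case $\tau>99r$.* Let $\lambda=\sqrt{\tau/(2r)}>1$ and $J_\lambda(t)=\lambda J(\lambda t)$. The function $\tilde\ell=\ell*J_\lambda^{\otimes r}$ is $1$-Lipschitz, and
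$$\|\tilde\ell-\ell\|_\infty\le\frac{\sqrt{12r}}\lambda=\frac{\sqrt{24}\,r}{\sqrt\tau}.$$
Each $\partial_j\tilde\ell$ is bounded by $1$ and has spectrum in $[-\lambda,\lambda]^r$. Bernstein's inequality for band-limited functions gives $\|\partial^\nu\tilde\ell\|_\infty\le\lambda^{|\nu|-1}$ for $\nu\ne0$. In particular, $g=\tilde\ell\circ P$ is entire. Composition with $P$ preserves the Frobenius norms in (6), so
$$[g]_2^2\le\sum_\nu\frac{\lambda^{2|\nu|}}{\nu!}=e^{r\lambda^2}=e^{\tau/2}.$$

Let $\omega_g(x,y)=g(x)-g(y)$, so that $|\omega_g|\le\|z\|$. For $0\le s\le1$,
$$e^{s\omega_g}-1-s\omega_g\le s^2e^{|\omega_g|}\le s^2e^{1+\|z\|^2/4}.$$
Apply (10) to $g$, and Lemma 4 with $\gamma=\frac12$:
$$I_{a,b}[e^{s\omega_g}]\le1+s^2\big(\tfrac12e^{\tau/2}+e\,2^{r/2}\big)\le1+s^2e^{\tau/2}.$$
Lemma 1 with $\rho=e^{-\tau}$ and $s=e^{-3\tau/4}$ now gives $\int g\,d(\alpha-\beta)\le2e^{-\tau/4}$. Therefore
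$$\Delta\le\frac{2\sqrt{24}\,r}{\sqrt\tau}+2e^{-\tau/4}\le\frac{9.9\,r}{\sqrt\tau}\le\frac{10\,r}{\sqrt{r+\tau}}.\qquad∎$$

### C.2 Lower bound

We place the two measures on distant cosets of a binary code, chosen so that the Gaussian kernel can hardly distinguish them. The first lemma bounds the divergence from above without solving a transport problem.

**Lemma 5.** *Let $a,b$ be any nonzero, finitely supported positive measures, and let $Z=\langle\Phi a,\Phi b\rangle$. The marginals $\alpha,\beta$ of $\pi=Z^{-1}k\cdot(a\otimes b)$ satisfy*
$$D_\varepsilon(\alpha,\beta)\le\varepsilon\log\frac{\|\Phi a\|\,\|\Phi b\|}Z.$$

*Proof.* Let $u=da/d\alpha$ and $v=db/d\beta$. Evaluating the primal objective at $\pi$ gives
$$S_\varepsilon(\alpha,\beta)/\varepsilon\le\int\log u\,d\alpha+\int\log v\,d\beta-\log Z.$$
By (1), $S_\varepsilon(\alpha,\alpha)/(2\varepsilon)\ge\int\log u\,d\alpha-\log\|\Phi a\|$, and similarly for $\beta$. Subtract these two inequalities from the first. ∎

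**Lemma 6.** *For $0<h\le1/6$, there is an even, finitely supported probability measure $w_0$ on $h(\mathbb Z+\frac12)$ with the following properties. Let $w_1$ be the odd signed measure obtained by multiplying the mass at $h(p+\frac12)$ by $(-1)^p$. Then*
$$\int x^2\,dw_0\le12h^2,\qquad z_0:=\|\Phi w_0\|^2\ge e^{-1/3},\qquad\vartheta:=\frac{\|\Phi w_1\|^2}{z_0}\le2e^{-2/h^2}.$$

*Proof.* First give the point $h(p+\frac12)$ the mass $J(p+\frac12)$, for all $p\in\mathbb Z$. The Poisson formula
$$\sum_pF(p+\tfrac12)\,e^{-i\xi(p+1/2)}=\sum_l(-1)^l\hat F(\xi+2\pi l)$$
applies to $F(t)=J(t)$ and $F(t)=t^2J(t)$. Indeed, both functions are continuous, are $O(t^{-2})$, and have spectrum in $[-1,1]$.

At $\xi=0$, the formula shows that $w_0$ has mass $1$ and second moment $12h^2$. Applied at $h\xi-\pi$, it shows that $\hat w_1(\xi)=0$ for $|h\xi|\le2$. Since $|\hat w_1|\le1$, for $G\sim\mathcal N(0,1)$ we get
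$$\|\Phi w_1\|^2=\mathbb E|\hat w_1(G)|^2\le\mathbb P(|G|>2/h)\le e^{-2/h^2}.$$
Jensen's inequality gives $z_0\ge e^{-12h^2}\ge e^{-1/3}$. Thus $\vartheta\le e^{1/3}e^{-2/h^2}$.

Now restrict $w_0$ to a large symmetric interval and renormalize. The second moment does not increase, so the first two bounds persist. The third holds by continuity once the interval is large enough, because $e^{1/3}<2$. ∎

The code comes from the Gilbert–Varshamov argument (MacWilliams and Sloane, 1977). We write $|u|$ for the Hamming weight.

**Lemma 7.** *There are a subspace $U\subset\mathbb F_2^r$ and a word $v$ such that all words of $U\setminus\{0\}$ and of $v+U^\perp$ have weight at least $r/10$.*

*Proof.* Let $\mathcal B$ be the set of words of weight less than $r/10$. The binary entropy of $1/10$ is less than $0.47$, so $|\mathcal B|<2^{r/2}$. Let $U$ be a maximal subspace with $U\cap\mathcal B=\{0\}$. By maximality, $U+\mathcal B=\mathbb F_2^r$. Hence $|U|>2^{r/2}$ and $|U^\perp|<2^{r/2}$. It follows that some word $v$ lies outside $U^\perp+\mathcal B$. ∎

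**Proof of Theorem 2(ii).** Two Dirac masses at distance $\sqrt{\bar D}$, with a linear loss, give the value $\sqrt{\bar D}$. For the other term we work in $\mathbb R^r\subset\mathbb R^d$ and set
$$\tau=\log_+(2/\bar D),\qquad h^2=\min\Big\{\frac r{36(r+\tau)},\ \frac{\bar V}{88\,r}\Big\}.$$
For $u\in\mathbb F_2^r$, let $w_u=w_{u_1}\otimes\dots\otimes w_{u_r}$. With $U$ and $v$ from Lemma 7, define
$$a=\sum_{u\in U}w_u,\qquad b=\sum_{u\in U}(-1)^{u\cdot v}w_u.$$
By orthogonality of characters, $a$ is $|U|$ times the restriction of $w_0^{\otimes r}$ to the points $h(p+\frac12\mathbf 1)$ with $p\bmod2\in U^\perp$. The same holds for $b$ with the coset $v+U^\perp$. Both measures are positive and nonzero. Let $\alpha,\beta$ and $Z$ be as in Lemma 5.

*Risk difference.* A point of $\operatorname{supp}\alpha$ and a point of $\operatorname{supp}\beta$ differ by at least $h$ in at least $r/10$ coordinates. Taking for $\ell$ the distance to $\operatorname{supp}\beta$ gives
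$$\Delta\ge h\sqrt{r/10}=\min\Big\{\frac{\psi_r(\bar D)}{\sqrt{720}},\ \sqrt{\frac{\bar V}{880}}\Big\}\ge\frac1{30}\min\big\{\psi_r(\bar D),\sqrt{\bar V}\big\}.$$

*Divergence.* Put $\zeta=\sum_{u\in U\setminus\{0\}}\vartheta^{|u|/2}$. By Lemmas 6 and 7 and the choice of $h$,
$$\zeta\le2^r\big(2e^{-2/h^2}\big)^{r/20}\le e^{-r/(20h^2)}\le e^{-1.8(r+\tau)}\le\tfrac16e^{-\tau}.$$
Since $w_0$ is even and $w_1$ is odd, the vectors $\Phi w_u$ are pairwise orthogonal, and $\|\Phi w_u\|^2=z_0^r\vartheta^{|u|}$. Hence
$$\|\Phi a\|^2=\|\Phi b\|^2\le z_0^r(1+\zeta),\qquad Z\ge z_0^r(1-\zeta).$$
Lemma 5 gives
$$D\le2\log\frac{1+\zeta}{1-\zeta}\le\frac{4\zeta}{1-\zeta}\le0.8\,e^{-\tau}<\bar D.$$

*Variance.* Fix a coordinate $j$, and expand $\int x_j^2\,d\alpha=Z^{-1}I_{a,b}[x_j^2]$ as a sum over pairs $u,u'\in U$. By the same parity argument, only the terms with $u=u'$ remain. In such a term, the $j$-th factor is at most $12h^2$ in absolute value, because $|w_1|=w_0$ and $k\le1$. The other factors multiply to $z_0^{r-1}\vartheta^{|u|-u_j}$.

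At most two words have $|u|-u_j=0$, and all others satisfy $|u|-u_j\ge|u|/2$. Therefore
$$\int x_j^2\,d\alpha\le\frac{12h^2(2+\zeta)}{z_0(1-\zeta)}\le12\,e^{1/3}\cdot\frac{13}5\,h^2<44h^2.$$
The same bound holds for $\beta$, so $V<88rh^2\le\bar V$. ∎

### C.3 Sampling error in Remark 1

We may assume $\ell(0)=0$, and only the values of $\ell$ on the ball of radius $1/2$ in $\mathbb R^r$ matter. For $\eta\le1$, these functions admit a uniform $\eta$-net of log-cardinality at most $(C_0/\eta)^r$, with $C_0$ universal (Kolmogorov and Tikhomirov, 1959).

For a fixed $\ell$, symmetrization and the vector contraction inequality of Maurer (2016) give
$$\mathbb E\sup_P\int\ell\circ P\,d(\mu-\hat\mu_n)\le\frac{2\sqrt2}n\,\mathbb E\sup_P\sum_{i=1}^n\sigma_i\cdot Py_i\le\frac{\sqrt2\,r}{\sqrt n}.$$
Here the $\sigma_i$ are independent and uniform in $\{\pm1\}^r$, and we used $\|P\|_F=\sqrt r$.

The supremum over $P$ has bounded differences $1/n$. The sub-Gaussian maximal inequality over the net therefore bounds the expectation in Remark 1 by
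$$2\eta+\frac{\sqrt2\,r}{\sqrt n}+\sqrt{\frac{(C_0/\eta)^r}{2n}}.$$
That expectation is also at most $1$. Take $\eta=C_0n^{-1/(r+2)}$, the claim being trivial if this exceeds $1$. The result follows from
$$\min\{1,r/\sqrt n\}\le(r/\sqrt n)^{2/(r+2)}\le2n^{-1/(r+2)}.\qquad∎$$
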